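\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{prob}[thm]{Problem}
\newtheorem{rem}[thm]{Remark}

\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\col}{col}
\newcommand{\Htwo}{\mathcal{H}_2}
\newcommand{\Sis}{\Sigma_{\mathrm{i/s}}}
\newcommand{\Sids}{\Sigma_{\mathrm{i/d/s}}}
\newcommand{\R}{\mathbb{R}}

\title{A short proof of the parameterization of suboptimal LQR\\
and $\Htwo$ state feedback gains from exact data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Van Waarde and Mesbahi determined when exact input, disturbance and state
measurements of an unknown discrete-time linear system suffice to design an
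$\Htwo$ suboptimal static state feedback, and they parameterized all such
gains. In this paper we give a short proof of their theorem in its original
generality, and of its counterpart for the suboptimal linear quadratic
regulator. Necessity follows from one observation: outside the span of the
measured samples, a system that explains the data can produce any next state.
One choice of that state violates stability, and another violates the cost
bound. A scalar example displays both choices.
\end{abstract}

\section{Introduction}

A controller that is designed from data, without a model, comes with a
guarantee only if it works for every system that could have produced those
data. Data for which such a controller exists are called \emph{informative}.
For exact measurements and static state feedback, sufficient conditions are
easy to verify, because the closed loop can be written in terms of data
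matrices \citep{DePersis2020}. The work lies in showing that every admissible
controller arises in this way.

For stabilization, this was done by \citet[Lem.~15 and Thm.~16]{vanWaarde2020}.
They let a system that explains the data run off to infinity, obtain a
nilpotent matrix from the continuity of the spectral radius, and then show that
this matrix vanishes. \citet{vanWaardeMesbahi2019} used that result to solve
the suboptimal linear quadratic regulator (LQR) problem. For their main
theorem, on $\Htwo$ suboptimal control with measured disturbances, they
extended the nilpotency argument and added a second limit argument involving
the observability Gramian.

More recent papers use traces in the stabilization step.
\citet[Lem.~9]{Shakouri2025} derive nilpotency from bounds on the traces of
matrix powers. In their study of experiment design,
\citet[proof of Thm.~1]{Peregudin2026} avoid nilpotency by making the
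closed-loop trace unbounded over a family of rank-one perturbations. Inserting
their argument into the original proof gives the simplest proof of the $\Htwo$
theorem that we know how to assemble from the literature. It leaves the Gramian
argument in place.

Our contribution is to replace both halves of the necessity proof by the fact
that a linear map can be prescribed freely on a basis. If the data conditions
fail for lack of a suitable right inverse, we exhibit one system that explains
the data and either has a closed-loop eigenvalue at $1$ or exhausts the cost
budget in a single step. Besides this fact, the proof of the $\Htwo$ theorem
uses only the Gramian formula for the cost, on which the statement itself is
built. Theorems~\ref{thm:lqr} and~\ref{thm:h2} below are Theorems~9 and~13 of
\citet{vanWaardeMesbahi2019}, with the same hypotheses and conclusions.

Planting an eigenvalue in a system that explains the data is not a new idea.
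\citet[proof of Thm.~8]{vanWaarde2020} prescribe a left eigenvector to create
an uncontrollable mode, and \citet[\S V]{Peregudin2026} create such a mode
at~$1$. We prescribe a right eigenvector of the closed loop, and we treat the
cost by the same device. The sufficiency arguments are the known ones.

\emph{Outline:} \S\ref{sec:model} collects the model-based facts, and
\S\ref{sec:problem} describes the data. The two theorems are proved in
\S\ref{sec:lqr} and \S\ref{sec:h2}. We work out an example in
\S\ref{sec:example} and conclude in \S\ref{sec:conclusions}.

\section{Suboptimal control problems}
\label{sec:model}

All matrices are real. We write $\col(\cdot)$ for vertical stacking, $e_j$ for
the $j$th standard basis vector, and $\|\cdot\|$ for the Euclidean norm of a
vector or the Frobenius norm of a matrix. A square matrix is \emph{stable} if
its eigenvalues have modulus less than one. For stable $F$, the Lyapunov
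equation $F^\top PF-P+S=0$ has the unique solution
\begin{equation}
\label{eq:series}
P=L_F(S):=\sum_{t=0}^\infty (F^t)^\top S F^t .
\end{equation}
Indeed, the series converges and solves the equation, and iterating
$P=S+F^\top PF$ shows that every solution equals it.

\subsection{The suboptimal LQR problem}

Fix $Q=Q^\top\geq0$, $R=R^\top>0$, $x_0\in\R^n$ and $\gamma>0$. Applying $u=Kx$
to the system $x(t+1)=Ax(t)+Bu(t)$ with initial state $x_0$ results in the cost
\[
J(x_0,K)=\sum_{t=0}^\infty x(t)^\top(Q+K^\top RK)\,x(t).
\]
We call $K$ \emph{LQR suboptimal} for $(A,B)$ if $A+BK$ is stable and
$J(x_0,K)<\gamma$. The following standard test is needed only for the LQR
theorem.

\begin{prop}
\label{prop:lqr}
A gain $K$ is LQR suboptimal for $(A,B)$ if and only if some $P=P^\top>0$
satisfies
\begin{equation}
\label{eq:lqrmodel}
(A+BK)^\top P(A+BK)-P+Q+K^\top RK<0,\qquad x_0^\top Px_0<\gamma .
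\end{equation}
\end{prop}

\begin{proof}
Put $F=A+BK$ and $S=Q+K^\top RK\geq0$. For stable $F$ we have
$J(x_0,K)=x_0^\top L_F(S)x_0$. If $P>0$ satisfies \eqref{eq:lqrmodel}, then
$N:=P-F^\top PF>S$. Every eigenpair $(\lambda,v)$ of $F$ obeys
$(1-|\lambda|^2)v^*Pv=v^*Nv>0$, so $F$ is stable. Hence
$P=L_F(N)\geq L_F(S)$ and $J(x_0,K)<\gamma$. Conversely, if $K$ is LQR
suboptimal, then $P=L_F(S)+\varepsilon L_F(I)>0$ satisfies \eqref{eq:lqrmodel}
for small $\varepsilon>0$.
\end{proof}

\subsection{The $\Htwo$ suboptimal control problem}

Now take a system with state $x\in\R^n$, input $u\in\R^m$, disturbance
$w\in\R^d$ and output $z\in\R^p$:
\begin{equation}
\label{eq:system}
x(t+1)=Ax(t)+Bu(t)+Ew(t),\qquad z(t)=Cx(t)+Du(t).
\end{equation}
The $\Htwo$ cost of the feedback $u=Kx$ is
\begin{equation}
\label{eq:cost}
J_{\Htwo}(K)=\sum_{t=0}^\infty\big\|(C+DK)(A+BK)^tE\big\|^2 .
\end{equation}
Given $\gamma>0$, we call $K$ \emph{$\Htwo$ suboptimal} for $(A,B,E)$ if $A+BK$
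is stable and $J_{\Htwo}(K)<\gamma$. When $A+BK$ is stable, \eqref{eq:series}
gives $J_{\Htwo}(K)=\tr(E^\top PE)$, where the Gramian $P$ is the unique
solution of
\begin{equation}
\label{eq:gramian}
(A+BK)^\top P(A+BK)-P+(C+DK)^\top(C+DK)=0 .
\end{equation}

\section{Problem formulation}
\label{sec:problem}

We adopt the setting of \citet{vanWaardeMesbahi2019}. The true system has the
form \eqref{eq:system}, with known $C,D$ and an unknown triple $(A_s,B_s,E_s)$.
One of its trajectories is recorded without error in the matrices
\begin{align*}
X_-&=\begin{bmatrix}x(0)&\cdots&x(T-1)\end{bmatrix},&
X_+&=\begin{bmatrix}x(1)&\cdots&x(T)\end{bmatrix},\\
U_-&=\begin{bmatrix}u(0)&\cdots&u(T-1)\end{bmatrix},&
W_-&=\begin{bmatrix}w(0)&\cdots&w(T-1)\end{bmatrix}.
\end{align*}
No rank or excitation condition is imposed. Put
\[
H:=\col(X_-,U_-,W_-),\qquad Z_-:=CX_-+DU_- .
\]
The systems that explain the data form the set
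\[
\Sids:=\left\{(A,B,E)\;\middle|\;
X_+=\begin{bmatrix}A&B&E\end{bmatrix}H\right\},
\]
which contains the true system. In the LQR problem there is no disturbance.
This is the case $d=0$, in which $H=\col(X_-,U_-)$ and the set above becomes
\[
\Sis:=\{(A,B)\mid X_+=AX_-+BU_-\}.
\]
The vector $x_0$ in the LQR cost may differ from the first recorded state.

\begin{defn}
The data are \emph{informative for suboptimal LQR} if a single gain is LQR
suboptimal for every member of $\Sis$. They are \emph{informative for $\Htwo$
suboptimal control} if a single gain is $\Htwo$ suboptimal for every member of
$\Sids$.
\end{defn}

\begin{prob}
For each of the two objectives, characterize the informative data, and describe
all gains that meet the objective for every system explaining the data.
\end{prob}

\section{Data-driven suboptimal LQR}
\label{sec:lqr}

We begin with the observation behind both theorems. It holds for every
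$d\geq0$.

\begin{lem}
\label{lem:free}
If $\col(x,u,w)\notin\im H$, then for every $y\in\R^n$ there is a system
$(A,B,E)\in\Sids$ with $Ax+Bu+Ew=y$.
\end{lem}

\begin{proof}
Append $v=\col(x,u,w)$ to a basis of $\im H$ and extend to a basis of
$\R^{n+m+d}$. Let $\begin{bmatrix}A&B&E\end{bmatrix}$ send $v$ to $y$ and agree
with $\begin{bmatrix}A_s&B_s&E_s\end{bmatrix}$ on the other basis vectors. The
two maps agree on $\im H$, so $(A,B,E)\in\Sids$.
\end{proof}

One application of the lemma settles the LQR problem.

\begin{thm}[{\citealp[Thm.~9]{vanWaardeMesbahi2019}}]
\label{thm:lqr}
Let $x_0\in\R^n$ and $\gamma>0$, and consider data as in \S\ref{sec:problem}
with $d=0$. They are informative for suboptimal LQR if and only if $X_-$ has a
right inverse $X_-^\dagger$ such that, for some $P=P^\top>0$,
\begin{equation}
\label{eq:lqrdata}
(X_+X_-^\dagger)^\top PX_+X_-^\dagger-P+Q
+(U_-X_-^\dagger)^\top RU_-X_-^\dagger<0,
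\qquad x_0^\top Px_0<\gamma .
\end{equation}
The gains that are LQR suboptimal for every member of $\Sis$ are exactly the
matrices $K=U_-X_-^\dagger$ formed from these right inverses.
\end{thm}

\begin{proof}
The first statement follows from the second. If $K=U_-X_-^\dagger$ for a right
inverse $X_-^\dagger$, then $A+BK=X_+X_-^\dagger$ for all $(A,B)\in\Sis$, so
\eqref{eq:lqrdata} coincides with \eqref{eq:lqrmodel} for each of these
systems. By Proposition~\ref{prop:lqr}, it remains to show that a gain $K$ that
is LQR suboptimal throughout $\Sis$ has this form.

If $\col(e_i,Ke_i)\notin\im H$ for some $i$, then Lemma~\ref{lem:free} provides
$(A,B)\in\Sis$ with $(A+BK)e_i=e_i$, contradicting stability. Hence
$\col(I,K)=HX_-^\dagger$ for some matrix $X_-^\dagger$, as required.
\end{proof}

\section{Data-driven $\Htwo$ suboptimal control}
\label{sec:h2}

We come to the main theorem. Its proof applies Lemma~\ref{lem:free} twice, and
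uses neither Proposition~\ref{prop:lqr} nor Theorem~\ref{thm:lqr}.

\begin{thm}[{\citealp[Thm.~13]{vanWaardeMesbahi2019}}]
\label{thm:h2}
Let $\gamma>0$, and consider data as in \S\ref{sec:problem}. They are
informative for $\Htwo$ suboptimal control if and only if $X_-$ has a right
inverse $X_-^\dagger$ such that $X_+X_-^\dagger$ is stable,
$W_-X_-^\dagger=0$, and at least one of the following holds:
\begin{enumerate}[label=\textup{(\roman*)}]
\item\label{c1} $Z_-X_-^\dagger=0$.
\item\label{c2} $W_-$ has a right inverse $W_-^\dagger$ with
$X_-W_-^\dagger=0$, $U_-W_-^\dagger=0$ and
\begin{equation}
\label{eq:trace}
\tr\big((X_+W_-^\dagger)^\top PX_+W_-^\dagger\big)<\gamma,
\end{equation}
where $P$ is the unique solution of
\begin{equation}
\label{eq:lyapdata}
(X_-^\dagger)^\top\big(X_+^\top PX_+-X_-^\top PX_-+Z_-^\top Z_-\big)
X_-^\dagger=0 .
\end{equation}
\end{enumerate}
The gains that are $\Htwo$ suboptimal for every member of $\Sids$ are exactly
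the matrices $K=U_-X_-^\dagger$ formed from these right inverses $X_-^\dagger$.
\end{thm}

\begin{proof}
Again it suffices to prove the second statement. The equalities
$X_-X_-^\dagger=I$, $U_-X_-^\dagger=K$, $W_-X_-^\dagger=0$, and the three
equalities imposed on $W_-^\dagger$, read
\begin{align}
HX_-^\dagger&=\col(I,K,0),\label{eq:a}\\
HW_-^\dagger&=\col(0,0,I).\label{eq:b}
\end{align}
For every $(A,B,E)\in\Sids$, equation \eqref{eq:a} implies
$X_+X_-^\dagger=A+BK$ and $Z_-X_-^\dagger=C+DK$, which turns
\eqref{eq:lyapdata} into \eqref{eq:gramian}. Likewise, \eqref{eq:b} implies
$X_+W_-^\dagger=E$. So if both hold and $X_+X_-^\dagger$ is stable, the left
side of \eqref{eq:trace} is the cost $J_{\Htwo}(K)$ of every system in $\Sids$.

The `if' part follows: all closed loops are stable, and their cost is zero
under \ref{c1} and less than $\gamma$ under \ref{c2}.

For the `only if' part, let $K$ be $\Htwo$ suboptimal throughout $\Sids$. If
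$\col(e_i,Ke_i,0)\notin\im H$ for some $i$, then Lemma~\ref{lem:free} provides
a system in $\Sids$ with
\[
(A+BK)e_i=e_i,
\]
contradicting stability. Hence \eqref{eq:a} has a solution, and
$X_+X_-^\dagger=A_s+B_sK$ is stable.

If $C+DK=0$, then \ref{c1} holds. Otherwise choose $y$ with
$\|(C+DK)y\|^2=\gamma$. If $\col(0,0,e_j)\notin\im H$ for some $j$, then
Lemma~\ref{lem:free} provides a system in $\Sids$ with $Ee_j=y$. The term $t=0$
of \eqref{eq:cost} then gives
\[
J_{\Htwo}(K)\geq\|(C+DK)Ee_j\|^2=\gamma,
\]
contradicting suboptimality. Hence \eqref{eq:b} has a solution. The left side
of \eqref{eq:trace} is now the cost of the true system, so \ref{c2} holds.
\end{proof}

\begin{rem}
To see what has been removed, recall that the original proof works with the
solutions of $\begin{bmatrix}A_0&B_0&E_0\end{bmatrix}H=0$. Its necessity part,
including Lemma~12 of that paper, has the following steps:
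\begin{enumerate}[label=(\arabic*),itemsep=0pt]
\item A limit and the continuity of the spectral radius show that $A_0+B_0K$ is
nilpotent.
\item Left multiplication produces a symmetric nilpotent matrix, which forces
$A_0+B_0K=0$.
\item The resulting inclusion of kernels is dualized to obtain \eqref{eq:a}.
\item A second limit shows that $PE_0=0$ for the common Gramian $P$.
\item A second left multiplication shows that $P=0$ or that every $E_0$
vanishes.
\item The first case yields \ref{c1}, and the second is dualized to obtain
\eqref{eq:b}.
\end{enumerate}
The trace argument of \citet{Peregudin2026} can replace steps (1) and (2). It
requires an unbounded family of systems and the bound $|\tr F|<n$ for stable
$F$. In the proof above, two applications of Lemma~\ref{lem:free} replace all
six steps, and each contradicts the definition of suboptimality directly.
\end{rem}

\begin{rem}
The two applications are independent, and each needs only a small part of the
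hypothesis. Equation \eqref{eq:a} is solvable as soon as no system in $\Sids$
has $1$ as an eigenvalue of $A+BK$. If $C+DK\neq0$, equation \eqref{eq:b} is
solvable as soon as $\|(C+DK)E\|^2<\gamma$ throughout $\Sids$, whether or not
$K$ is stabilizing.
\end{rem}

\section{Illustrative example}
\label{sec:example}

Let $n=m=d=1$, $(A_s,B_s,E_s)=(2,1,1)$ and $z=x$. The sample $x(0)=2$,
$u(0)=-3$, $w(0)=0$ gives $x(1)=1$. Thus $H=\col(2,-3,0)$, and $\Sids$ is the
plane $2A-3B=1$.

If $K\neq-3/2$, then $\col(1,K,0)\notin\im H$. As Lemma~\ref{lem:free}
predicts, some member of $\Sids$ has $A+BK=1$, for instance
\[
(A,B,E)=\left(\frac{K+3}{2K+3},\ \frac{1}{2K+3},\ 1\right).
\]
The remaining gain $K=-3/2$ gives $A+BK=1/2$ throughout $\Sids$. However,
$\col(0,0,1)\notin\im H$, and the member $(2,1,\sqrt{\gamma})$ incurs the cost
$\gamma$ already in the first term of \eqref{eq:cost}. This sample is therefore
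not informative for any $\gamma$. For the output $z=3x+2u$ it would be
informative for every $\gamma>0$, by condition~\ref{c1}.

Keep $z=x$ and add the sample $u(1)=-3/2$, $w(1)=1$, which gives $x(2)=3/2$.
Equation \eqref{eq:a} still forces $K=-3/2$, and \eqref{eq:a} and \eqref{eq:b}
have the unique solutions $X_-^\dagger=\col(1/2,0)$ and
$W_-^\dagger=\col(-1/2,1)$. We find $X_+X_-^\dagger=1/2$, $Z_-X_-^\dagger=1$,
$X_+W_-^\dagger=1$ and $P=4/3$. By Theorem~\ref{thm:h2}, the two samples are
informative exactly when $\gamma>4/3$, although they do not determine
$(A_s,B_s)$.

\section{Conclusions}
\label{sec:conclusions}

We have reproved the informativity conditions and state feedback
parameterizations of van Waarde and Mesbahi for suboptimal LQR and $\Htwo$
control from exact data. The proof rests on the freedom to assign the next
state outside the span of the samples. Stability forces this span to contain
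the columns of $\col(I,K,0)$. Unless $C+DK=0$, the $\Htwo$ cost bound forces it
to contain those of $\col(0,0,I)$ as well. The remaining conditions follow by
substituting the data into the model-based formulas.

\end{document}
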